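# Matrix Completion with Heterogeneous Cost: The Optimal Factor Against All Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramazanli showed that when every entry of an $m\times n$ low-rank matrix has its own observation cost, a greedy method is 2-optimal among algorithms that observe whole rows and then whole columns. We determine the best possible factor when the comparison is with all adaptive algorithms. Let $m\le n$, and suppose the sparsity number of the column space is less than $d$, where $2^{30\sqrt{\log n}}\le d=o(m)$. Then the best factor is $(1-o(1))mn$ for deterministic algorithms and $(\frac12-o(1))mn$ for randomized ones. So observing the entries in order of cost is asymptotically optimal among deterministic methods, even at rank $n^{o(1)}$. The lower bound comes from a family of low-rank matrices in which a single entry, which can be almost anywhere, identifies the matrix. We also show that the factor is $o(mn)$ when $d=o(\log n)$ and $d=o(m)$.

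## 1 Introduction

Exact matrix completion asks for a low-rank matrix to be recovered from some of its entries. Candès and Recht [3] showed that a small random sample suffices for incoherent matrices. The optimal size of this sample continues to be studied [4, 5]. Adaptive sampling needs weaker assumptions. In particular, Krishnamurthy and Singh [6, 7] removed all conditions on the row space. Other query models are considered in [8, 9].

Ramazanli [1] studied adaptive completion when the entry $(i,j)$ has a known cost $\chi_{ij}$ (see also Ramazanli and Póczos [2]). The algorithm is given a number $d$ such that no nonzero vector of the column space has $d$ zero coordinates. For a matrix of rank $r$, the algorithm ERHC of [1] observes $d$ rows and then $r$ columns, both chosen greedily. On every matrix it pays at most twice the cost of the best such two-stage plan, and the factor 2 is tight for ERHC. We know of no stronger lower bound on the factor in the literature on this model.

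We ask what factor is achievable when the two-stage restriction is dropped from both sides of the comparison. This is the competitive ratio in the priced information framework of Charikar et al. [10]. The factor $mn$ holds for any query problem with $mn$ variables. One would expect much better here, since ERHC never observes more than $d(m+n)$ entries. Moreover, the usual way of hiding information in one entry puts a standard basis vector in the column space, which the assumption forbids.

We show that $mn$ is nevertheless the correct answer, including the leading constant. This holds even for matrices of rank exactly $d$, the case in which the observation count in [1] equals the number of degrees of freedom. It follows that every deterministic algorithm with a finite factor sometimes observes almost the entire matrix.

The construction has two parts.

- We hide one entry without creating sparse vectors in the column space. For this we use a hash tree with linear labels, an idea that appears in cryptography in the work of Papamanthou, Shi, Tamassia and Yi [12]. Sparse real matrices take the place of their lattice hash.
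- We make the hidden entry determine the whole matrix, by encoding a computation in cheap entries. Such encodings are familiar from hardness proofs [13, 14]. Ours must also keep every $d$ rows independent and use only a vanishing fraction of the rows and columns.

### 1.1 Preliminaries

Matrices are real, $1\le d\le m\le n$, and logarithms are to base 2. We write $\|x\|_0$ for the number of nonzero coordinates of $x$, and $\mathbb 1[\cdot]$ for an indicator. Real numbers are *generic* if they are algebraically independent over the field generated by the numbers chosen before them.

The *sparsity number* $\overline\psi(\mathbf M)$ is the largest number of zero coordinates of a nonzero vector in the column space of $\mathbf M$ [1, 2]. Let $\mathcal M_d$ consist of the $m\times n$ matrices with $\overline\psi(\mathbf M)<d$, together with the zero matrix. These matrices have rank at most $d$. A matrix of rank $d$ has sparsity number $d-1$ exactly when every $d$ of its rows are independent.

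An algorithm receives $d$ and positive costs $\chi_{ij}$. It observes entries adaptively and must output $\mathbf M$, for every $\mathbf M\in\mathcal M_d$. Its computation is unrestricted. A randomized algorithm must be correct with probability one, and we measure its expected cost.

A set $\Omega$ of positions is a *certificate* for $\mathbf M$ if no other member of $\mathcal M_d$ agrees with $\mathbf M$ on $\Omega$. Let $\mathrm{OPT}(\mathbf M,\chi)$ be the least cost of a certificate. This is also the least cost that any algorithm pays on $\mathbf M$. Indeed, a correct algorithm stops only after observing a certificate. Conversely, an algorithm can check one particular certificate first, and observe everything if the check fails.

An algorithm is *$\rho$-optimal* if it pays at most $\rho\cdot\mathrm{OPT}(\mathbf M,\chi)$ for all $\chi$ and all $\mathbf M\in\mathcal M_d$. Let $\rho_{\rm det}$ and $\rho_{\rm rand}$ be the infima of such $\rho$ over deterministic and randomized algorithms. They depend on $m,n,d$.

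## 2 Main Results

The upper bounds come from an algorithm that uses the matrix structure only to decide when to stop.

> **ERIC:** Exact recovery in increasing cost
>
> 1. Give each position $e$ the key $T_e=\chi_e$. In the randomized version use $T_e=\chi_e^2\eta_e$, with independent standard exponential variables $\eta_e$.
> 2. Observe entries in increasing order of key until only one member of $\mathcal M_d$ agrees with the observations.
> 3. Output that matrix.

**Theorem 1.** *We always have $\rho_{\rm det}\le mn$ and $\rho_{\rm rand}\le (mn+1)/2$. If $n$ is sufficiently large and $2^{30\sqrt{\log n}}\le d\le m\le n$, then*

$$\rho_{\rm det}\ge(1-\varepsilon)\,mn,\qquad \rho_{\rm rand}\ge(1-\varepsilon)\,\frac{mn}{2},\qquad\text{where }\ \varepsilon=\frac{2d}{m}+8\cdot2^{-\sqrt{\log n}}.$$

The deterministic upper bound is standard for priced information. A bound of the same form as the randomized one is known for expanding search [11]. Our contribution is the lower bounds, which follow from the next theorem.

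**Theorem 2.** *Let $n$ be sufficiently large, $m\le n$, and $2^{30\sqrt{\log n}}\le d\le m/2$. There are disjoint sets $F,Z\subseteq[m]\times[n]$ with*

$$|Z|\ge\Big(1-\frac{2d}{m}-7\cdot2^{-\sqrt{\log n}}\Big)mn,$$

*numbers $X_e$ for $e\in F\cup Z$, and $m\times n$ matrices $\mathbf M^z$ for $z\in Z$, such that:*

- *(a) $\mathbf M^z$ has rank $d$ and sparsity number $d-1$;*
- *(b) $\mathbf M^z_e=X_e+\mathbb 1[e=z]$ for all $e\in F\cup Z$;*
- *(c) no other matrix of rank at most $d$ agrees with $\mathbf M^z$ on $F\cup\{z\}$.*

Theorem 2 is proved in Sections 2.1–2.3. By (a) and (c), the lower bounds remain true if the algorithm is told the exact rank and sparsity number.

*Proof of Theorem 1.* Let $\Omega$ be a cheapest certificate. ERIC observes $e$ only if $T_e\le T_f$ for some $f\in\Omega$. In the deterministic version, each observed entry therefore costs at most $\mathrm{OPT}$. In the randomized version, $\Pr[T_e\le T_f]=\chi_f^2/(\chi_e^2+\chi_f^2)$ for $e\ne f$. So the expected cost is at most

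$$\sum_{f\in\Omega}\chi_f\Big(1+\sum_{e\ne f}\frac{\chi_e\chi_f}{\chi_e^2+\chi_f^2}\Big)\le\frac{mn+1}{2}\,\mathrm{OPT}.$$

For the lower bounds we may assume $\varepsilon<1$, so Theorem 2 applies. Put $N=|Z|$, and note that $N-2\ge(1-\varepsilon)mn$. Give cost $(mn)^{-2}$ to each position of $F$, cost $1$ to each position of $Z$, and cost $mn$ to every other position. By (c),

$$\mathrm{OPT}(\mathbf M^z,\chi)\le1+\frac1{mn}.$$

Fix a deterministic algorithm that is correct on every $\mathbf M^z$, and answer its queries according to $X$. Interrupt this run once the algorithm has observed $N-1$ positions of $Z$, or asks for a position outside $F\cup Z$. It cannot halt earlier, since two of the matrices would still agree with the answers.

If $z$ is the $i$-th position of $Z$ observed in this run, then on $\mathbf M^z$ the algorithm follows the run until it observes $z$, and pays at least $i$. On every other $\mathbf M^z$ it follows the whole run and pays at least $N-1$. Its largest cost is therefore at least $N-1$, and its average cost over $z\in Z$ is at least $(N-1)/2$.

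The bound on the average extends to randomized algorithms by conditioning on their random choices. Finally, $(N-1)/(1+1/(mn))\ge N-2$. ∎

**Corollary 3.** *Under the assumptions of Theorem 2, a deterministic algorithm that is $\rho$-optimal for some finite $\rho$ observes at least $(1-\varepsilon)mn$ entries on some input.*

*Proof.* Assume $\varepsilon<1$, and raise the costs outside $F\cup Z$ above $2\rho$. The run in the previous proof then cannot ask for such a position. So it observes $N-1$ positions of $Z$. ∎

From now on $n$ is sufficiently large, and we fix

$$h=\big\lceil\sqrt{\log n}\,\big\rceil,\qquad k=2^h,\qquad q=k^{21},\qquad r_0=1+h(k-1)q,\qquad L=2h^2.$$

We will use that $n\le k^h\le n^2$, that $k=n^{o(1)}$, and that $k$ exceeds every fixed power of $\log n$.

### 2.1 Hiding One Entry

**Problem:** For each position $(a,b)$, we want a low-rank matrix with small sparsity number. On a fixed set containing almost all positions, these matrices should have common values, except that the entry $(a,b)$ is increased by one.

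**Solution:** We start with a standard sparse matrix.

**Lemma 4.** *There is a $q\times kq$ matrix $S$ with at most four nonzero entries in each column, such that every $k^7$ columns are independent.*

*Proof.* Let each column choose four rows, uniformly and independently. The probability that some $s\le k^7$ columns choose fewer than $s$ rows altogether is at most

$$\sum_{s=1}^{k^7}(kq)^sq^s(s/q)^{4s}\le\sum_{s\ge1}k^{-13s}<1.$$

Fix a choice for which this does not happen, and put generic numbers in the chosen positions. By Hall's theorem, every $k^7$ columns can be matched to distinct chosen rows. The corresponding minor is nonzero. ∎

Split $S$ into $q\times q$ blocks $S_t$, $t\in\mathbb Z_k$. For a word $j\in\mathbb Z_k^h$, define

$$y_j=S_{j_1}S_{j_2}\cdots S_{j_h}e_1\in\mathbb R^q.$$

Divide the coordinates of $\mathbb R^{r_0}$ into one coordinate called $*$ and blocks of length $q$, indexed by $(\ell,t)$ with $\ell\in[h]$ and $t\in\mathbb Z_k\setminus\{0\}$. For a word $b$, let $B(b)$ be the $q\times r_0$ matrix whose column $*$ is $y_b$ and whose block $(\ell,t)$ is

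$$S_{b_1}\cdots S_{b_{\ell-1}}S_{b_\ell+t}.$$

We also define vectors $g_j(b)\in\mathbb R^{r_0}$. Put $g_b(b)=e_*$. If $j\ne b$, let $\ell$ be the first index with $j_\ell\ne b_\ell$. Then $g_j(b)$ equals $S_{j_{\ell+1}}\cdots S_{j_h}e_1$ on the block $(\ell,j_\ell-b_\ell)$ and is zero elsewhere. By construction,

$$B(b)\,g_j(b)=y_j,\qquad e_*^{\top}g_j(b)=\mathbb 1[j=b].\tag{1}$$

Let $P_j$ be the union of the supports of $g_j(b)$ over all words $b$.

**Lemma 5.** *Each $P_j$ has at most $k^3$ elements. Each nonzero vector in the kernel of $B(b)$ has more than $k^5$ nonzero coordinates.*

*Proof.* Multiplication by $S$, or by one of its blocks, increases the size of a support by a factor of at most four. Since $4^h=k^2$,

$$|P_j|\le1+(k-1)\sum_{\ell=1}^h4^{h-\ell}\le k^3.$$

Now suppose $B(b)\alpha=0$ and $\|\alpha\|_0\le k^5$. Put $\theta_{h+1}=\alpha_*e_1$. For $\ell=h,\dots,1$, let $\omega_\ell\in\mathbb R^{kq}$ have $\theta_{\ell+1}$ in block $b_\ell$ and $\alpha_{(\ell,t)}$ in block $b_\ell+t$ for $t\neq0$, and put $\theta_\ell=S\omega_\ell$.

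Then $\theta_1=B(b)\alpha=0$, and $\|\omega_\ell\|_0\le4^h\|\alpha\|_0\le k^7$ for every $\ell$. By Lemma 4, $\theta_\ell=0$ implies $\omega_\ell=0$, and in particular $\theta_{\ell+1}=0$. So all the $\omega_\ell$ vanish, and $\alpha=0$. ∎

The gap between $k^3$ and $k^5$ lets a sparse random vector usually miss $P_j$, while almost always meeting the support of a given kernel vector.

**Lemma 6.** *Let $k^{28}\le m_0\le n$. There are row vectors $Y_i\in\mathbb R^q$ and $x_i\in\mathbb R^{r_0}$, for $i\in[m_0]$, such that:*

- *(i) for every word $j$, at least $(1-2/k)m_0$ of the $x_i$ vanish on $P_j$;*
- *(ii) for every word $b$, any $2r_0$ of the vectors $Y_iB(b)+x_i$ span $\mathbb R^{r_0}$.*

*Proof.* Make all of the following choices independently. Let $Y_i$ be a standard Gaussian vector. Let each coordinate of $x_i$ be a standard Gaussian with probability $k^{-4}$, and zero otherwise.

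By Lemma 5, $x_i$ vanishes on $P_j$ with probability at least $1-1/k$. Hoeffding's inequality shows that (i) fails with probability at most $k^h\exp(-2m_0/k^2)=o(1)$.

For (ii), fix $b$ and $\alpha\ne0$. We claim that

$$\Pr\big[(Y_iB(b)+x_i)\alpha=0\big]\le e^{-k}.\tag{2}$$

If $B(b)\alpha\ne0$, this probability is zero. Otherwise the event requires, almost surely, that $x_i$ vanish on the support of $\alpha$. By Lemma 5 this has probability at most $(1-k^{-4})^{k^5}\le e^{-k}$.

Reveal $2r_0$ given vectors one at a time. While their span is proper, it is annihilated by some $\alpha\ne0$ depending only on the vectors already revealed. By (2), the next vector lies in that span with conditional probability at most $e^{-k}$. If the vectors fail to span, this happens at least $r_0+1$ times. Hence (ii) fails with probability at most

$$k^h\,m_0^{2r_0}\,4^{r_0}e^{-k(r_0+1)}\le(4n^2e^{-k})^{r_0+1}=o(1).\qquad∎$$

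Identify $[m_0]$ with a set of strings of $h^2$ bits. Write each word as $h^2$ bits, using $h$ bits per letter. For every $z=(a,b)\in\{0,1\}^L$, define the row vector

$$f_i(z)=Y_iB(b)+x_i+\mathbb 1[i=a]\,e_*^{\top}.\tag{3}$$

**Correctness:** The last term affects at most one $i$. So for each $z$, any $2r_0+1$ of the vectors $f_i(z)$ span $\mathbb R^{r_0}$. If $x_i$ vanishes on $P_j$, then (1) gives

$$f_i(z)\,g_j(b)=Y_iy_j+\mathbb 1[(i,j)=z].\tag{4}$$

The first term on the right does not depend on $z$, as required.

We need one more property of these vectors. A *program of width $w$* for functions $f_i:\{0,1\}^L\to\mathbb R^{r_0}$ is a recurrence of row vectors

$$f_i^\ell(z)=f_i^{\ell-1}(z)\,A_{i,\ell}(z_\ell)\quad(1\le\ell\le L),\qquad f_i^L=f_i,\tag{5}$$

subject to three conditions:

- The vector $f_i^0$ does not depend on $z$.
- The length of $f_i^\ell$ depends only on $\ell$, and is at most $w$.
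- For each $\ell$, the pair of matrices $(A_{i,\ell}(0),A_{i,\ell}(1))$ takes at most two values as $i$ varies.

This is a form of algebraic branching program [15].

**Lemma 7.** *The functions (3) have a program of width $k^{24}$.*

*Proof.* Use a state $(u,x,\sigma)$ of length $q+r_0+1\le k^{23}$, initially $(Y_i,x_i,1)$.

First read the bits of $a$. Multiply $\sigma$ by one if the current bit equals the corresponding bit of $i$, and by zero otherwise. This step depends on $i$ only through one bit.

Next read the letters of $b$. For the letter $b_\ell$, add $uS_{b_\ell+t}$ to the block $(\ell,t)$ of $x$ for every $t\ne0$, and then replace $u$ by $uS_{b_\ell}$. With the last letter, also replace the resulting state by $x+(ue_1+\sigma)e_*^\top$, which equals $f_i(z)$.

Each letter thus applies one of $k$ linear maps, independently of $i$. Split this into $h$ binary steps. The first step lists, in lexicographic order, the results for all $k/2$ letters with the given first bit. Each later step keeps the half of the list that agrees with the next bit. ∎

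### 2.2 Forcing the Column Space with Cheap Entries

**Problem:** We want a set of entries whose values reveal nothing about $z$, but force every low-rank completion to come from some $z$. Only a few rows and columns may be added.

**Solution:** Each row stores all the states of its program, masked by generic offsets. Each bit of $z$ is represented by $d$ additional rows, which can be completed in exactly two ways. One additional column then checks an equation of (5) for about $d/2$ rows at once.

**Lemma 8.** *Suppose $f_1,\dots,f_{m_0}$ have a program of width $w$, and put $W=(L+1)w$. Let $d$ be any integer with $4W\le d\le m_0$ such that, for every $z$, any $d$ of the vectors $f_i(z)$ span $\mathbb R^{r_0}$.*

*Then, for some $n_1\le2Ld^2+2Wm_0/d$, there are matrices $U(z)$ of size $(m_0+(L+1)d)\times d$, matrices $V(z)$ of size $d\times n_1$, and a set $F_1$ of positions of their product, such that:*

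- *(i) every $d$ rows of $U(z)$ are independent, and for $i\le m_0$ the $i$-th row begins with $f_i(z)$;*
- *(ii) the first $d$ columns of $V(z)$ form the identity matrix;*
- *(iii) $F_1$ has at least $d$ positions in each column, and the values of $U(z)V(z)$ on $F_1$ do not depend on $z$;*
- *(iv) if a matrix of rank at most $d$ has these values on $F_1$, then its first $d$ columns equal $U(z')$ for some $z'\in\{0,1\}^L$.*

*Proof.* **Rows.** Put

$$\Phi_i(z)=\big(f_i^L(z),\dots,f_i^1(z),f_i^0,0,\dots,0\big)\in\mathbb R^d.$$

Call the coordinates after $f_i^0$ *spare*. Their number $d'$ is at least $d-W\ge3d/4$.

Choose row vectors $o_i\in\mathbb R^d$ that vanish on the first $r_0$ coordinates and are otherwise generic. Choose generic $d\times d$ matrices $G$ and $C_\ell^0,C_\ell^1$ for $\ell\in[L]$. The matrix $U(z)$ consists of:

- the *main rows* $\Phi_i(z)+o_i$;
- the *ground rows*, which are the rows of $G$;
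- for each $\ell$, the rows of $C_\ell^{z_\ell}$, which we call *switch $\ell$*.

In any $d$ main rows, the first $r_0$ columns are independent and the other entries are generic. So these rows are independent. Since $m_0\ge d$, any smaller set of main rows is independent too. Extending it to $d$ rows by generic rows preserves independence. This proves (i).

We now list four kinds of columns of $V(z)$. To *fix* a column on a row means to put that position of the product in $F_1$. Along the way we analyze an arbitrary matrix $\mathbf M'$ of rank at most $d$ that has the fixed values.

**Reference columns.** These are $e_1,\dots,e_d$, which gives (ii). Fix all of them on the ground rows. Fix those belonging to $f_i^0$ or to spare coordinates on the main rows as well. None of these values depends on $z$.

Since $G$ is invertible, the first $d$ columns $U'$ of $\mathbf M'$ form a basis of its column space. Write $\mathbf M'=U'V'$. The ground rows of $U'$ form $G$.

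**Line columns.** Consider a row of a switch, with possible values $c^0,c^1$, and put $\delta=c^1-c^0$. Add $d-1$ constant columns forming a basis of $\delta^\perp$. Fix them on this row and on the ground rows. These values do not depend on $z$.

The ground rows force the corresponding columns of $V'$ to be the same basis vectors. Hence this row of $U'$ equals $c^0+s\delta$ for some $s\in\mathbb R$.

**Locking columns.** Pair the first row of switch $\ell$ with each of its other $d-1$ rows. For one such pair, write $c^0,c^1,\delta,s$ and $\tilde c^0,\tilde c^1,\tilde\delta,\tilde s$ for the quantities just defined.

Let $\gamma$ be the first or the second column of $G^{-1}$. We add one column for each of these two choices. As $\delta$ and $\tilde\delta$ are independent, there is a vector $v$ with

$$\delta v=-c^1\gamma,\qquad\tilde\delta v=-\tilde c^1\gamma.$$

Add the column $v+z_\ell\gamma$. Fix it on the two rows of the pair, and on the $d-1$ ground rows that annihilate $\gamma$. These values do not depend on $z$, because $c^1(v+\gamma)=c^0v$ and $\tilde c^1(v+\gamma)=\tilde c^0v$.

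The ground rows force the corresponding column of $V'$ to be $v+\lambda\gamma$ for some $\lambda$. The other two fixed entries then give

$$\lambda(1-s)\,c^0\gamma=(1-\lambda)s\,c^1\gamma,\qquad\lambda(1-\tilde s)\,\tilde c^0\gamma=(1-\lambda)\tilde s\,\tilde c^1\gamma.$$

This homogeneous system has the nonzero solution $(\lambda,1-\lambda)$, so

$$(1-s)\tilde s\,(c^0\gamma)(\tilde c^1\gamma)=s(1-\tilde s)\,(c^1\gamma)(\tilde c^0\gamma).$$

The two choices of $\gamma$ give two homogeneous linear equations in $(1-s)\tilde s$ and $s(1-\tilde s)$. Their determinant is nonzero, because the two vectors $\gamma$ are independent and $c^0,c^1,\tilde c^0,\tilde c^1$ are generic. Thus $(1-s)\tilde s=s(1-\tilde s)=0$, which means $s=\tilde s\in\{0,1\}$.

Consequently, switch $\ell$ of $U'$ equals $C_\ell^{z'_\ell}$ for a bit $z'_\ell$. This defines $z'$.

**Program columns.** For each $\ell$, partition $[m_0]$ into at most $2m_0/d+2$ batches of size at most $\lceil d/2\rceil$, so that the rows in a batch have a common pair $(A(0),A(1))$ at step $\ell$. We add one column for each batch $I$ and each coordinate $\tau$ of $f^\ell$.

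For $\beta\in\{0,1\}$, let $p^\beta\in\mathbb R^d$ represent the linear form

$$(f^L,\dots,f^0,\text{spare})\longmapsto\big(f^\ell-f^{\ell-1}A(\beta)\big)_\tau.$$

We choose $v^\beta=p^\beta+\mu^\beta$, with $\mu^\beta$ supported on the spare coordinates, so that

$$C_\ell^0v^0=C_\ell^1v^1,\qquad o_iv^0=o_iv^1\quad(i\in I).\tag{6}$$

To see that this is possible, let $\bar C^0,\bar C^1,\bar O$ be the restrictions of $C_\ell^0,C_\ell^1,(o_i)_{i\in I}$ to the spare coordinates. As a system in $(\mu^0,\mu^1)$, (6) has the coefficient matrix on the left below. A column operation turns it into the one on the right:

$$\begin{bmatrix}\bar C^0&-\bar C^1\\ \bar O&-\bar O\end{bmatrix}\longrightarrow\begin{bmatrix}\bar C^0&\bar C^0-\bar C^1\\ \bar O&0\end{bmatrix}.$$

The three nonzero blocks on the right are jointly generic. Since $d'\ge3d/4$, we have $|I|\le d'$ and $d+|I|\le2d'$. So the matrix has full row rank, and (6) is solvable.

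Add the column $v^{z_\ell}$, and fix it on switch $\ell$ and on the main rows in $I$. By (5), $\Phi_i(z)v^{z_\ell}=0$ for $i\in I$. Together with (6), this shows that the fixed values do not depend on $z$.

As $C_\ell^{z'_\ell}$ is invertible, the corresponding column of $V'$ is $v^{z'_\ell}$. Write the $i$-th main row of $U'$ as $\Phi_i'+o_i$. By the reference columns, $\Phi_i'$ has initial state $f_i^0$ and vanishes on the spare coordinates. So the fixed entry in row $i\in I$ says that $\Phi_i'p^{z'_\ell}=0$.

Over all program columns, these are exactly the equations (5) for the input $z'$. Induction on $\ell$ gives $\Phi_i'=\Phi_i(z')$, which proves (iv).

Every column is fixed on at least $d$ rows, so (iii) holds. The number of columns is at most

$$d+Ld(d-1)+2L(d-1)+W(2m_0/d+2)\le2Ld^2+2Wm_0/d.\qquad∎$$

### 2.3 The Hard Matrices

*Proof of Theorem 2.* For large $n$ we have $d\ge k^{29}$. We first work at the smaller rank $d_0=k^{26}$. Put

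$$m_0=m-d-Ld_0\ \ge\ m-d-m/k\ \ge\ k^{28}.$$

Take the functions (3) and the program of Lemma 7. Then $W\le k^{25}$ and $d_0\ge\max(4W,2r_0+1)$. So Lemma 8 applies with $d_0$ in place of $d$. It gives $U(z)$, $V(z)$ and $F_1$, with

$$n_1\le k^{53}+2m_0/k\le3n/k.$$

Put $n_0=n-(d-d_0)-n_1\ge n-d-3n/k$, and choose a set $J$ of $n_0$ words. For every $z=(a,b)\in\{0,1\}^L$, append to $V(z)$ the columns $g_j(b)$, $j\in J$, padded with zeros to length $d_0$. Let $\mathbf K^z$ be the product of $U(z)$ with this enlarged matrix. It has size $(m-d+d_0)\times(n-d+d_0)$, and its first $d_0$ columns are $U(z)$.

Let $E$ be the set of positions $(i,j)\in[m_0]\times J$ such that $x_i$ vanishes on $P_j$, and put $X_{ij}=Y_iy_j$ there. By (4),

$$\mathbf K^z_e=X_e+\mathbb 1[e=z]\qquad\text{for all }e\in E,\ z\in\{0,1\}^L.\tag{7}$$

Let $F_2$ contain $d_0+1$ positions of $E$ from each column in $J$, and put $Z=E\setminus F_2$. By Lemma 6(i), this is possible and

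$$|Z|\ge n_0\big((1-2/k)m_0-d_0-1\big)\ge(1-3/k)\,m_0n_0\ge\Big(1-\frac{2d}m-\frac7k\Big)mn.$$

This is the required size, since $k\ge2^{\sqrt{\log n}}$.

**Uniqueness.** Let $z\in Z$, and suppose $\mathbf K'$ has rank at most $d_0$ and agrees with $\mathbf K^z$ on $F_1\cup F_2\cup\{z\}$. Apply Lemma 8(iv) to its first $n_1$ columns. The first $d_0$ columns of $\mathbf K'$ then equal $U(z')$ for some $z'\in\{0,1\}^L$. Thus $\mathbf K'$ and $\mathbf K^{z'}$ have the same column space. By Lemma 8(i), a vector in this space is determined by any $d_0$ of its coordinates.

The two matrices agree on $F_1$. By (7), they also agree on $F_2$, except possibly at the single position $z'$. So they agree on at least $d_0$ positions in every column, and $\mathbf K'=\mathbf K^{z'}$. Since $\mathbf K'_z=X_z+1$, equation (7) gives $z'=z$.

**Raising the rank.** Choose a generic matrix $H$, the same for all $z$, and set

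$$\mathbf M^z=\begin{bmatrix}I_{d-d_0}&0\\ H&\mathbf K^z\end{bmatrix}.$$

Let $F$ consist of $F_1$, $F_2$, and all positions outside the lower right block. Extend $X$ to $F$ by the common values of these matrices. Then (b) holds.

Whatever its lower right block $\mathbf K'$ is, a matrix of this form has rank $d-d_0+\operatorname{rank}\mathbf K'$. So $\mathbf M^z$ has rank $d$, and (c) follows from the uniqueness just proved.

For (a), take any $d$ rows, of which $s$ lie in the upper part. Up to sign, their minor on the first $d$ columns is the determinant of a matrix formed by $d-s\ge d_0$ rows of $U(z)$ together with $d-d_0-s$ generic columns. Those rows of $U(z)$ have rank $d_0$, so the minor is nonzero. Every $d$ rows of $\mathbf M^z$ are therefore independent. ∎

### 2.4 Exact Recovery with Small Sparsity Number

**Problem:** Theorem 1 assumes that $d$ grows with $n$. We show that some growth is necessary.

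**Solution:** Go through the positions in increasing order of cost. Skip a position if it has the same value in all members of $\mathcal M_d$ that agree with the observations so far. Otherwise observe it.

**Theorem 9.** *This algorithm recovers $\mathbf M$, and shows that*

$$\rho_{\rm det}\le dn+2m\,n^{1-1/(d+1)}.$$

*Proof.* At the end every entry is observed or determined, so the algorithm is correct. When it observes a position $e$, the earlier positions do not form a certificate. Every certificate therefore contains a position of cost at least $\chi_e$, and $\chi_e\le\mathrm{OPT}$. It remains to count the observations.

Suppose all of $R\times C$ is observed, where $|R|=|C|=d+1$. Order the columns of $C$ by the time at which their last entry in $R$ is observed. Since $\operatorname{rank}\mathbf M\le d$, some column $j$ satisfies

$$\mathbf M_{R:j}=\sum_{j'}\alpha_{j'}\mathbf M_{R:j'},$$

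where the sum is over the earlier columns of $C$ and may be empty.

Let $(i,j)$ be the last observed entry of $R\times\{j\}$, and let $\mathbf M'\in\mathcal M_d$ agree with the observations made before it. The vector $\mathbf M'_{:j}-\sum_{j'}\alpha_{j'}\mathbf M'_{:j'}$ vanishes on the $d$ coordinates of $R\setminus\{i\}$, so it is zero. Hence $\mathbf M'_{ij}=\mathbf M_{ij}$. The algorithm would then have skipped $(i,j)$, a contradiction.

We finish with the counting argument of Kővári, Sós and Turán [16]. If $s_j$ entries are observed in column $j$, then $\sum_j\binom{s_j}{d+1}\le d\binom m{d+1}$. Thus $\sum_j(s_j-d)_+^{d+1}\le d\,m^{d+1}$. Hölder's inequality and $d^{1/(d+1)}\le2$ give

$$\sum_js_j\le dn+2m\,n^{1-1/(d+1)}.\qquad∎$$

**Tightness:** Let $m\le n$ and $d=o(m)$. By Theorem 1, both versions of ERIC have the optimal leading constant whenever $d\ge2^{30\sqrt{\log n}}$. By Theorem 9, the optimal factor is $o(mn)$ whenever $d=o(\log n)$. We do not know where between these two bounds the transition occurs.
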